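# A square-root law for splitting coherent sensing matrices into restricted isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to admit coherent sensing matrices is to keep only the upper half of the restricted isometry property, and ask that any $L$ unit-norm columns have spectral norm at most $A$. Typical examples become restricted isometries once their columns are dealt into a few classes. We ask whether this is always so, which is a sparse form of the Kadison–Singer problem. The answer changes at sparsity $\sqrt L$. For fixed $A$ and $\delta$, and any number of columns, $(\log L)^{1+o(1)}$ classes give restricted isometry constant $\delta$ at order $\delta\sqrt L/(8A)$. Beyond order $\sqrt L$ no bounded number of classes suffices, as we show with chirp matrices and the polynomial Hales–Jewett theorem. The pseudoinverse bound assumed in the analysis of Partial Inversion removes this barrier and restores the full order $L$.

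## 1 Introduction

Suppose that a sparse vector $c$ is observed through $y=\Phi c$, where $\Phi$ is a complex $M\times N$ matrix with unit-norm columns $\phi_1,\dots,\phi_N$. Let $\Phi_I$ be the submatrix with columns in $I$. The restricted isometry constant [6] of order $k$ is

$$\delta_k(\Phi)=\max\Big\{\big|\|\Phi x\|_2^2-1\big| : \|x\|_2=1,\ |\operatorname{supp}x|\le k\Big\},$$

and the restricted isometry property (RIP) asks that it be small. In super-resolution, blurred and downsampled wavelets can be nearly parallel, and then even $\delta_2$ is close to one.

For such settings, Chen, Divekar and Needell [7] analyze their Partial Inversion algorithm under relaxations of the RIP. Two of their hypotheses on $\Phi$ involve the support of the signal. The other two concern the matrix alone:

$$\|\Phi_I\|\le A\qquad\text{for all }|I|\le L,\tag{1.1}$$

$$\|\Phi_I^\dagger\|\le A\qquad\text{for all }|I|\le L.\tag{1.2}$$

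Here $\dagger$ denotes the pseudoinverse, so (1.2) permits exact linear dependencies. We assume throughout that $A\ge1$ and $L\ge2$, and that the columns have unit norm, as in the proof in [7].

The simplest coherent matrices obeying (1.1) are obtained by placing several RIP matrices side by side. Are there any others? That is, *can the columns of every matrix obeying (1.1) be partitioned into RIP submatrices, with the number of classes independent of $M$ and $N$? If so, at what order?* When $L=\infty$, this is a strong form of the Feichtinger conjecture, which follows from the solution of the Kadison–Singer problem [10]. We have not found the question for finite $L$ in the literature.

**Contribution.** We show that the largest attainable order is about $\delta\sqrt L/A$, with upper and lower bounds whose leading constants agree as $A$ grows. Up to a constant factor, this order is reached with a nearly logarithmic number of classes. A number of classes independent of $L$ still gives order $\log L$. Finally, (1.2), or any gap in the smallest restricted singular values, gives the full order $L$ with boundedly many classes.

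**Organization.** Section 2 describes the correlations that (1.1) allows and reviews earlier work. Section 3 states the main theorems, and Section 4 adds hypothesis (1.2). Section 5 lists what remains open. The proofs are in the appendices.

## 2 Correlation Structure

Let $H=\Phi^*\Phi-\mathrm{Id}$ and $\tau=A/\sqrt L$, and write $v_J$ for the restriction of a vector to $J$. By (1.1),

$$\|(He_i)_J\|_2\le\|\Phi_J^*\phi_i\|_2\le A\qquad(|J|\le L).\tag{2.1}$$

Each column of $\Phi$ therefore has correlation above $\tau$ with fewer than $L$ others. These form its coherence band, in the terminology of [8]. Greedy coloring separates every column from its band using $L$ classes, and Gershgorin's theorem then gives

$$\delta_k(\Phi_\Omega)\le(k-1)\tau\qquad\text{for every class }\Omega.\tag{2.2}$$

One might expect (2.2) to be wasteful, since it ignores all cancellation. The following example will show that it is not.

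Fix an odd prime $p$ and a non-square $\nu\in\mathbb F_p$, and put $\omega=e^{2\pi\sqrt{-1}/p}$. The *chirp matrix* $\Phi^{p,n}$ has one column for each symmetric $S\in\mathbb F_p^{n\times n}$, namely

$$\phi_S(u,v)=p^{-n}\,\omega^{\,u^TSu-\nu v^TSv},\qquad u,v\in\mathbb F_p^n.$$

Quadratic chirps are familiar in deterministic sensing [1]. For this family, a classical Gauss sum gives

$$\langle\phi_S,\phi_{S'}\rangle=(-1/p)^{\operatorname{rank}(S-S')}.\tag{2.3}$$

Positive correlations between distinct columns are thus at most $p^{-2}$, which keeps the norm bounded up to order $p^2$. On the other hand, the $p$ columns along a line with a rank-one direction are almost dependent.

Earlier partition theorems need a bound on the whole matrix. Restricted invertibility [4, 11] selects one well-conditioned set of columns. The theorem of Marcus, Spielman and Srivastava [10] and its refinements [5] partition all the columns into such sets. Each set is linearly independent, so at least $N/M$ classes are needed. Results on random subdictionaries [14, 15] control most supports, whereas the RIP concerns all of them.

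## 3 Restricted Paving

Our first result reduces the $L$ classes of (2.2) to nearly $\log L$.

**Theorem 3.1.** *Let $\Phi$ satisfy (1.1), let $0<\varepsilon\le1$, and put $Q=A^2\ln(2L)/\varepsilon^2$. The columns can be partitioned into at most $CQ\ln^3(2Q)$ classes, where $C$ is an absolute constant, so that every class $\Omega$ satisfies*

$$\delta_k(\Phi_\Omega)\le\varepsilon+\frac{4Ak}{\sqrt L}\qquad\text{for all }1\le k\le L.$$

The term linear in $k$ cannot be removed by using more classes.

**Theorem 3.2.** *For every odd prime $p$ and every $r\ge1$ there is an $n$ for which $\Phi=\Phi^{p,n}$ has the following properties.*

*(a) $\|\Phi_I\|^2\le2+|I|/p^2$ for every $I$.*

*(b) In every partition of the columns into $r$ classes, some class $\Omega$ contains $p$ columns with all pairwise inner products equal to $-1/p$. These columns have smallest singular value $p^{-1/2}$, and*

$$\delta_k(\Phi_\Omega)\ge\frac{k-1}{p}\qquad\text{for all }1\le k\le p.$$

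Fix $A$ and $\delta$. Let $k_*(L)$ be the largest $k$ for which there is a finite $r=r(A,\delta,L)$ such that every matrix obeying (1.1) splits into $r$ classes with $\delta_k\le\delta$.

**Corollary 3.3.** *For fixed $A>\sqrt2$ and $0<\delta<1$, as $L\to\infty$,*

$$\frac{\delta\sqrt L}{A}\le k_*(L)\le(1+o(1))\frac{\delta\sqrt L}{\sqrt{A^2-2}}.$$

*The order $\lfloor\delta\sqrt L/(8A)\rfloor$ is attained with $O(\log L\,(\log\log L)^3)$ classes.*

At a smaller order, the number of classes need not depend on $L$.

**Theorem 3.4.** *For every $A\ge1$ and $0<\varepsilon\le1$ there is an $r=r(A,\varepsilon)$ with the following property. If $\Phi$ satisfies (1.1) with $L\ge A^2k^34^{k+1}/\varepsilon^2$, then its columns split into $r$ classes with $\delta_k\le\varepsilon$.*

**Remarks.**

**1.** Take $L=p^2$ and $A=\sqrt3$ in Theorem 3.2. By [10], any $L$ columns can be split into a constant number of well-conditioned classes. Yet every partition of the whole matrix into $r$ classes leaves $\sqrt L$ nearly dependent columns in one class.

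**2.** The barrier persists for matrices that already have the RIP. Stack $\sqrt{\delta/2}\,\Phi^{p,n}$ on top of $\sqrt{1-\delta/2}\,\mathrm{Id}$, which multiplies $H$ by $\delta/2$. The result has $\delta_{p^2}\le\delta$, while every partition into $r$ classes has a class with $\delta_p\ge\delta/3$.

**3.** The dependence on $A$ in Theorem 3.1 is optimal up to logarithms. An orthonormal basis repeated $\lfloor A^2\rfloor$ times obeys (1.1), and it needs $\lfloor A^2\rfloor$ classes to reach $\delta_2<1$.

**4.** The proof of Theorem 3.1 combines Maurey's empirical method, used for the RIP in [13], with the counting form of the local lemma in [12, 17]. The reduction to connected supports and the use of dyadic blocks are in the spirit of Bilu and Linial [3]. Theorem 3.4 uses [10], together with an averaging of thresholds suggested by the Kalton–Peck map [9].

## 4 Matrices with Bounded Pseudoinverses

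Along a rank-one line of the chirp matrix, the smallest Gram eigenvalue falls from $1$ to $1/p$ in steps of $1/p$. Hypothesis (1.2) rules out such a gradual descent, since it excludes eigenvalues in $(0,A^{-2})$. Any excluded interval has the same effect.

**Theorem 4.1.** *Let $\Phi$ satisfy (1.1), and let $0\le\lambda_0<\lambda_1\le1$. Suppose that no $\Phi_I^*\Phi_I$ with $|I|\le L$ has its smallest eigenvalue in $(\lambda_0,\lambda_1)$. Put*

$$g=\lambda_1-\lambda_0,\qquad r=\left\lceil\frac{2A^2}{g(1-\lambda_0)^2}\right\rceil.$$

*If $L\ge2r/g$, the columns split into $r$ classes so that*

$$\lambda_1\|x\|_2^2\le\|\Phi x\|_2^2\le A^2\|x\|_2^2$$

*for every $L$-sparse $x$ supported in one class.*

Under (1.1) and (1.2) we may take $\lambda_0=0$ and $\lambda_1=A^{-2}$. So when $L\ge6A^6$, every matrix admitted in [7] is a union of $\lceil2A^4\rceil$ submatrices whose restricted singular values of order $L$ all lie in $[1/A,A]$.

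## 5 Conclusion and Future Work

An upper restricted bound of order $L$ yields restricted isometries of order $\sqrt L$ after a partition into few classes, and in general it yields no more. A gap in the smallest singular values closes the distance between $\sqrt L$ and $L$.

Three questions remain open.

- We do not know whether order $c\sqrt L$ is possible with a number of classes independent of $L$. This would strengthen both Theorem 3.1 and Theorem 3.4.
- Theorem 3.2 excludes partitions. It does not exclude a single RIP submatrix containing a fixed fraction of the columns.
- Its proof gives no useful bound on how fast the required number of classes grows with $N$.

## Appendix A. Proof of Theorem 3.1

Put $h=\lceil2\log_2(4L)\rceil$, and choose a positive integer $q$ with

$$224\,A\sqrt{\frac{h(3+\ln h)}{q}}\,(1+\ln q)\le\frac\varepsilon4.\tag{A.1}$$

Since $A^2h/\varepsilon^2=O(Q)$, we may take $q=\lceil C_0Q\ln^3(2Q)\rceil$ with $C_0$ absolute. We will use at most $44q$ classes. If $44q\ge L$, then (2.2) proves the theorem, so assume $44q<L$.

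Let $B$ be obtained from $H$ by setting to zero all entries of modulus at most $\tau$. It is Hermitian with zero diagonal. By (2.1), each column of $B$ has fewer than $L$ nonzero entries and has $\ell_2$ norm at most $A$. Moreover,

$$\|Hw-Bw\|_\infty\le\tau\|w\|_1\qquad\text{for every }w.\tag{A.2}$$

We will find a coloring in which each class receives roughly a $1/q$ share, at most, of the large entries of $Bw$, simultaneously for all sparse $w$.

### Step 1: A coloring lemma

The following is a case of the framework in [17]. We include the short proof.

**Lemma A.1.** *Let $\mathcal F$ be a family of subsets of a finite set, each of size at least two. Let $\beta$ be a positive integer with $\sum_{F\ni j}\beta^{1-|F|}\le1$ for every point $j$. Then there is a coloring with $2\beta$ colors in which no member of $\mathcal F$ is monochromatic.*

*Proof.* Let $Z(X)$ count the colorings of $X$ with no monochromatic $F\subseteq X$. We prove $Z(X)\ge\beta Z(X\setminus\{j\})$ for $j\in X$, by induction on $|X|$. Since $Z(\emptyset)=1$, this suffices.

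There are $2\beta Z(X\setminus\{j\})$ ways to extend an admissible coloring of $X\setminus\{j\}$ to $j$. Fix $F\subseteq X$ containing $j$, and a point $i\in F\setminus\{j\}$. An extension making $F$ monochromatic is determined by its restriction to $(X\setminus F)\cup\{i\}$. This set has $|F|-2$ fewer points than $X\setminus\{j\}$, so by induction there are at most $\beta^{2-|F|}Z(X\setminus\{j\})$ such extensions. Summing over $F$, we discard at most $\beta Z(X\setminus\{j\})$ extensions. ∎

### Step 2: The forbidden sets

Take $\beta=22q$, so that

$$\binom{qt}{t}\beta^{-t}\le(e/22)^t\le8^{-t}.$$

We forbid sets of two kinds.

*Stars.* For $t\ge1$, let $N_t(i)=\{j:|B_{ji}|>A/\sqrt{qt}\}$. This set has fewer than $qt$ elements, and $j\in N_t(i)$ exactly when $i\in N_t(j)$. Forbid $\{i\}\cup J$ for every $t$-element subset $J$ of $N_t(i)$.

For each $t$, a given point is the center of at most $\binom{qt}{t}$ stars, and a leaf of at most $qt\binom{qt-1}{t-1}=t\binom{qt}{t}$ stars. Their contribution to the sum in Lemma A.1 is at most

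$$\sum_{t\ge1}(t+1)8^{-t}=\frac{15}{49}<\frac12.$$

*Sets arising from words.* A *letter* is a vector $\zeta e_i$ with $\zeta^4=1$. A *word* of length $m$ is a multiset of $m$ letters, and its *value* is their sum. Two letters $\zeta e_i$ and $\zeta'e_{i'}$ are *linked* if the supports of $Be_i$ and $Be_{i'}$ meet. A word is *connected* if the links make a connected graph on its $m$ letters.

For each connected word of length $m\ge1$ with value $z$, order the support of $Bz$ by decreasing modulus, breaking ties by index. For every $t\ge hm$, forbid all $t$-element subsets of the first $qt$ positions, or of the whole support if it is smaller.

If such a set contains $j$, then the word has a letter $\zeta e_i$ with $B_{ji}\ne0$. There are at most $4L$ such letters, and each letter is linked to at most $4L^2$ letters. The word is specified by a spanning tree rooted at such a letter, and there are at most $4^{m-1}$ rooted plane trees with $m$ vertices. Hence there are at most $(4L)^{2m}$ relevant words of length $m$. Their contribution is at most

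$$\sum_{m\ge1}(4L)^{2m}\sum_{t\ge hm}\beta\,8^{-t}\le2\beta\sum_{m\ge1}(4L)^{-4m}<\frac12,$$

where we used $8^{-h}\le(4L)^{-6}$ and $2\beta<L$.

Lemma A.1 now gives a partition into $44q$ classes, none of which contains a forbidden set. Fix one class $\Omega$.

### Step 3: Two properties of the class

For every word of length $m\ge0$ with value $z$, and every $\theta\ge0$,

$$\#\{j\in\Omega:|(Bz)_j|>\theta\}\le hm+\frac1q\,\#\{j:|(Bz)_j|>\theta\}.\tag{A.3}$$

To see this, call the two counts $t$ and $n$, and suppose first that the word is connected. If $t\ge hm$ and $n\le qt$, then the $t$ positions in $\Omega$ form a forbidden set. So $t<hm$ or $t<n/q$. For a general word, the values of its connected components have images under $B$ with disjoint supports, and we add their inequalities.

Next define the Hilbert norm $\|v\|_*^2=\|v_\Omega\|_2^2+\|v\|_2^2/q$. We claim that

$$\|Be_i\|_*\le\rho:=A\sqrt{(3+\ln h)/q}\qquad(i\in\Omega).\tag{A.4}$$

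Let $t(\theta)$ and $n(\theta)$ be the two counts in (A.3) for $z=e_i$. Then

$$t(\theta)\le\min\{t(\theta),h\}+n(\theta)/q.$$

Integrating against $2\theta\,d\theta$ shows that $\|(Be_i)_\Omega\|_2^2$ exceeds the sum of its $h$ largest terms by at most $A^2/q$. As $\Omega$ contains no star, the $t$-th largest term is at most $A^2/(qt)$. Thus $\|(Be_i)_\Omega\|_2^2\le A^2(2+\ln h)/q$, and (A.4) follows.

### Step 4: From words to sparse vectors

Fix $k\le L$, and put $\delta=\delta_k(\Phi_\Omega)$ and $D=2A\sqrt{1+\delta}$. Let $w\ne0$ be $k$-sparse and supported in $\Omega$. For $|J|\le L$,

$$\|(Hw)_J\|_2\le\min\{D\|w\|_2,\ A\|w\|_1\}.\tag{A.5}$$

The first bound follows from $\|(Hw)_J\|_2\le A\|\Phi w\|_2+\|w\|_2$, and the second from (2.1).

**Lemma A.2.** *For $1\le t\le|\Omega|$, the $t$-th largest modulus of an entry of $(Hw)_\Omega$ is at most*

$$\frac{2D\|w\|_2}{\sqrt{qt}}+\frac{16\rho\sqrt h\,\|w\|_1}{t}+3\tau\|w\|_1.$$

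*Proof.* Put $\theta_0=2D\|w\|_2/\sqrt{qt}+\tau\|w\|_1$. By the second bound in (A.5), fewer than $L$ entries of $Hw$ exceed $\theta_0$ in modulus. By the first bound, at most $qt/4$ do. With $\theta=\theta_0+\tau\|w\|_1$, (A.2) gives

$$\#\{j:|(Bw)_j|>\theta\}\le qt/4.\tag{A.6}$$

Let $m=\lfloor t/(4h)\rfloor$. We find a positive multiple $w'$ of the value of a word of length $m$ such that $f=B(w-w')$ satisfies

$$\|f\|_*^2\le\frac{4\rho^2\|w\|_1^2}{m+1}\le\frac{16h\rho^2\|w\|_1^2}{t}.\tag{A.7}$$

If $m=0$, take $w'=0$ and use (A.4) with the triangle inequality. Otherwise write $w=\Lambda\,\mathbb E\xi$, where $\xi$ is a random letter with index in $\Omega$ and

$$\Lambda=\|\operatorname{Re}w\|_1+\|\operatorname{Im}w\|_1\le\sqrt2\|w\|_1.$$

Let $w'$ be $\Lambda/m$ times the sum of $m$ independent copies of $\xi$. Then $\mathbb E\|f\|_*^2\le\Lambda^2\rho^2/m$, so some outcome satisfies (A.7).

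Put $\eta=8\rho\sqrt h\,\|w\|_1/t$. Inequality (A.3) holds at every threshold, so it also applies to $w'$. Together with Chebyshev's inequality, it gives

$$\begin{aligned}
\#\{j\in\Omega:|(Bw)_j|>\theta+2\eta\}
&\le\#\{j\in\Omega:|(Bw')_j|>\theta+\eta\}+\frac{\|f_\Omega\|_2^2}{\eta^2}\\
&\le hm+\frac1q\#\{j:|(Bw')_j|>\theta+\eta\}+\frac{\|f_\Omega\|_2^2}{\eta^2}\\
&\le hm+\frac1q\#\{j:|(Bw)_j|>\theta\}+\frac{\|f\|_*^2}{\eta^2}.
\end{aligned}$$

Each of the last three terms is at most $t/4$, by the choice of $m$, (A.6) and (A.7). So fewer than $t$ entries of $(Bw)_\Omega$ exceed $\theta+2\eta$. A second use of (A.2) finishes the proof. ∎

Now let $V\subseteq\Omega$ have $s\le k$ elements. For $t\le s/q$, bound the $t$-th largest modulus in $(Hw)_V$ by $D\|w\|_2/\sqrt t$, using (A.5). For $s/q<t\le s$, use Lemma A.2. Since $\sum_{s/q<t\le s}1/t\le1+\ln q$, we obtain

$$\sum_{j\in V}\big(|(Hw)_j|-3\tau\|w\|_1\big)_+\le6D\sqrt{\frac sq}\,\|w\|_2+16\rho\sqrt h\,(1+\ln q)\|w\|_1.\tag{A.8}$$

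### Step 5: The quadratic form

Let $x$ be a $k$-sparse unit vector supported in $\Omega$, with sorted moduli $x_1^*\ge x_2^*\ge\cdots$. For $a\ge0$, let $x^{(a)}$ keep the entries with ranks in $[2^a,2^{a+1})$. At most $h$ of these blocks are nonzero, and the sums below run over them. Put

$$w^{(a)}=x^{(a)}+2\sum_{b<a}x^{(b)},\qquad\mu_a=2^{a/2}x^*_{2^a}.$$

Comparing $x^*_{2^a}$ with the entries of ranks in $(2^{a-1},2^a]$ gives $\sum_a\mu_a^2\le2$. We also have

$$\|x^{(a)}\|_\infty=2^{-a/2}\mu_a,\qquad\|w^{(a)}\|_2\le2,\qquad\|w^{(a)}\|_1\le2\sum_{b\le a}2^{b/2}\mu_b.$$

Since $H$ is Hermitian and the blocks have disjoint supports,

$$\langle x,Hx\rangle=\operatorname{Re}\sum_a\langle x^{(a)},Hw^{(a)}\rangle,\qquad\sum_a\|x^{(a)}\|_1\|w^{(a)}\|_1=\|x\|_1^2\le k.$$

Apply (A.8) with $w=w^{(a)}$ and $V=\operatorname{supp}x^{(a)}$, and sum over $a$. This gives

$$|\langle x,Hx\rangle|\le3\tau k+\frac{12D}{\sqrt q}\sum_a\mu_a+32\rho\sqrt h\,(1+\ln q)\sum_{b\le a}2^{(b-a)/2}\mu_a\mu_b.$$

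By Cauchy–Schwarz, the first sum is at most $\sqrt{2h}$, and the double sum is at most $2/(1-2^{-1/2})<7$. Maximizing over $x$ and using (A.1),

$$\begin{aligned}
\delta&\le3\tau k+34A\sqrt{h/q}\,\sqrt{1+\delta}+224\rho\sqrt h\,(1+\ln q)\\
&\le3\tau k+\frac\varepsilon4(1+\delta)+\frac\varepsilon4.
\end{aligned}$$

As $\varepsilon\le1$, this yields $\delta\le4\tau k+\varepsilon$. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

### Step 1: The Gram matrix

The inner product in (2.3) is the average of $\omega^{u^TRu-\nu v^TRv}$, where $R=S-S'$. Since $p$ is odd, an invertible change of variables, applied to both $u$ and $v$, makes $R$ diagonal. The average then factors over the diagonal entries, and a zero entry contributes $1$.

The form $a^2-\nu b^2$ is the norm from $\mathbb F_{p^2}$ to $\mathbb F_p$. It takes the value zero once and each other value $p+1$ times. A nonzero diagonal entry $d$ therefore contributes

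$$p^{-2}\sum_{a,b}\omega^{d(a^2-\nu b^2)}=\frac{1-(p+1)}{p^2}=-\frac1p.$$

This proves (2.3).

### Step 2: The norm bound

The Gram matrix is real, and its off-diagonal entries are at most $p^{-2}$. So a nonnegative vector $x$ with $s$ nonzero entries satisfies

$$\|\Phi x\|_2^2\le\|x\|_2^2+p^{-2}\|x\|_1^2\le(1+s/p^2)\|x\|_2^2.$$

Because the Gram matrix is real, it suffices to test $\|\Phi_I\|$ on real vectors. Write such a vector as $x=x_+-x_-$, where the two parts are nonnegative with disjoint supports of sizes $s_+$ and $s_-$. By Cauchy–Schwarz,

$$\|\Phi x\|_2\le\sqrt{1+s_+/p^2}\,\|x_+\|_2+\sqrt{1+s_-/p^2}\,\|x_-\|_2\le\sqrt{2+|I|/p^2}\,\|x\|_2.$$

This is (a).

### Step 3: A monochromatic line

We use the quadratic case of the polynomial Hales–Jewett theorem of Bergelson and Leibman [2], in the formulation of Walters [16].

> For every finite alphabet and every $r$, there is an $n$ with the following property. Whenever the $n\times n$ arrays over the alphabet are colored with $r$ colors, there are a nonempty $X\subseteq\{1,\dots,n\}$ and a choice of entries outside $X\times X$ such that all arrays obtained by filling $X\times X$ with a single symbol have the same color.

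Take the alphabet $\mathbb F_p$. Given a partition of the columns into $r$ classes, color each array $Y$ by the class of the column $\phi_{Y+Y^T}$. We obtain a symmetric $S_0$ and a nonempty $X$ such that the matrices

$$S_0+2t\,\mathbf 1_X\mathbf 1_X^T,\qquad t\in\mathbb F_p,$$

all index columns of one class. Their pairwise differences have rank one, so by (2.3) their inner products equal $-1/p$. The Gram matrix of any $k$ of these columns has smallest eigenvalue $1-(k-1)/p$. This is (b). ∎

### Step 4: The corollary

The lower bound is (2.2) with $k=\lfloor\delta/\tau\rfloor+1$.

For the upper bound, let $p$ be the least odd prime with $p^2\ge L/(A^2-2)$. By the prime number theorem, $p=(1+o(1))\sqrt{L/(A^2-2)}$. The matrices of Theorem 3.2 satisfy (1.1). Once $(p-1)/p>\delta$, part (b) forces $k_*(L)<p$, and then $k_*(L)\le\delta p+1$.

The last assertion is Theorem 3.1 with $\varepsilon=\delta/2$. ∎

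## Appendix C. Proof of Theorem 3.4

We use the paving theorem of [10].

> For every $\eta>0$ there is an $r$ such that the indices of any Hermitian matrix $P$ with zero diagonal can be partitioned into $r$ classes whose principal submatrices all have norm at most $\eta\|P\|$.

Since $\|H\|$ may be arbitrarily large, we first approximate $H$ on sparse vectors by a matrix of bounded norm.

For $1\le s\le k$, put $\tau_s=\varepsilon2^{-s}/(2k)$, and let $H^{(s)}$ keep only the entries of $H$ of modulus above $\tau_s$. Set $W=\frac1k\sum_{s=1}^kH^{(s)}$. Let $x$ be a $k$-sparse unit vector. The entries of $H-W$ have modulus at most $\tau_1$, so

$$|\langle x,(H-W)x\rangle|\le\tau_1\|x\|_1^2\le\varepsilon/4.\tag{C.1}$$

Put $m_j=\max_{i\in\operatorname{supp}x}|H_{ji}|$ and $J=\{j:m_j>\tau_k\}$. The assumption on $L$ says that $A^2/\tau_k^2\le L/k$. By (2.1), each column of $H$ has at most $L/k$ entries of modulus above $\tau_k$, and hence $|J|\le L$.

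The vector $Wx$ vanishes outside $J$. For $j\in J$, the entry $(H^{(s)}x)_j$ is zero if $\tau_s\ge m_j$. Otherwise it differs from $(Hx)_j$ by at most $\tau_s\sqrt k$. The thresholds below $m_j$ sum to at most $2m_j$, so

$$|(Wx)_j|\le|(Hx)_j|+2m_j/\sqrt k.$$

By (1.1), $\|(Hx)_J\|_2\le A^2+1$, and by (2.1), $\sum_{j\in J}m_j^2\le kA^2$. Therefore

$$\|Wx\|_2\le A^2+1+2A\le4A^2.$$

Let $T=64A^4/\varepsilon$, and obtain $W_0$ from $W$ by replacing its eigenvalues of modulus above $T$ with zero. Then $\|W_0\|\le T$ and $\pm(W-W_0)\preceq W^2/T$, so

$$|\langle x,(W-W_0)x\rangle|\le\|Wx\|_2^2/T\le\varepsilon/4.\tag{C.2}$$

Taking $x=e_i$ shows that the diagonal entries of $W_0$ have modulus at most $\varepsilon/4$. Removing the diagonal leaves a matrix $P$ with $\|P\|\le2T$. Pave $P$ with $\eta=\varepsilon/(8T)$, which depends only on $A$ and $\varepsilon$. For $x$ supported in one class, we get $|\langle x,W_0x\rangle|\le\varepsilon/2$. Adding (C.1) and (C.2) gives $|\langle x,Hx\rangle|\le\varepsilon$. ∎

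## Appendix D. Proof of Theorem 4.1

Call a set of at most $L$ columns *bad* if its smallest Gram eigenvalue is at most $\lambda_0$. Single columns are not bad. Let $F$ be a minimal bad set, with smallest eigenvalue $\lambda$ and corresponding unit eigenvector $x$. For $i\in F$, minimality and the gap hypothesis give

$$\lambda_1(1-|x_i|^2)\le\|\Phi_Fx-x_i\phi_i\|_2^2=\lambda+(1-2\lambda)|x_i|^2.$$

Hence $g\le(1+\lambda_1-2\lambda)|x_i|^2\le2|x_i|^2$, and so $|F|\le2/g$. Coordinate $i$ of the eigenvalue equation, with Cauchy–Schwarz, gives

$$\|\Phi_{F\setminus\{i\}}^*\phi_i\|_2^2\ge(1-\lambda)^2|x_i|^2\ge g(1-\lambda_0)^2/2.\tag{D.1}$$

Now place the columns one at a time into $r$ classes, never creating a bad set within a class. Suppose that column $i$ cannot be placed. Then there are $r$ minimal bad sets, one for each class, which contain $i$ and are otherwise disjoint. Their union $J$ has at most $2r/g\le L$ elements. By (1.1) and (D.1),

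$$A^2\ge\|\Phi_J^*\phi_i\|_2^2\ge1+\frac{rg(1-\lambda_0)^2}{2}\ge1+A^2,$$

a contradiction. So every column can be placed. By the gap hypothesis, every set of at most $L$ columns within a class then has smallest Gram eigenvalue at least $\lambda_1$. ∎

## References

[1] L. Applebaum, S. D. Howard, S. Searle and R. Calderbank, "Chirp sensing codes: deterministic compressed sensing measurements for fast recovery," *Appl. Comput. Harmon. Anal.* 26, 2009.

[2] V. Bergelson and A. Leibman, "Set-polynomials and polynomial extension of the Hales–Jewett theorem," *Ann. of Math.* 150, 1999.

[3] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica* 26, 2006.

[4] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.* 57, 1987.

[5] M. Bownik, P. G. Casazza, A. W. Marcus and D. Speegle, "Improved bounds in Weaver and Feichtinger conjectures," *J. Reine Angew. Math.* 749, 2019.

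[6] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory* 51, 2005.

[7] G. Chen, A. Divekar and D. Needell, "Guaranteed sparse signal recovery with highly coherent sensing matrices," arXiv:1311.0314, 2013.

[8] A. Fannjiang and W. Liao, "Coherence pattern-guided compressive sensing with unresolved grids," *SIAM J. Imaging Sci.* 5, 2012.

[9] N. J. Kalton and N. T. Peck, "Twisted sums of sequence spaces and the three space problem," *Trans. Amer. Math. Soc.* 255, 1979.

[10] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.* 182, 2015.

[11] A. Naor and P. Youssef, "Restricted invertibility revisited," arXiv:1601.00948, 2016.

[12] M. Rosenfeld, "Another approach to non-repetitive colorings of graphs of bounded degree," *Electron. J. Combin.* 27, 2020.

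[13] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.* 61, 2008.

[14] K. Schnass, "Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary," arXiv:2606.24323, 2026.

[15] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.* 25, 2008.

[16] M. Walters, "Combinatorial proofs of the polynomial van der Waerden theorem and the polynomial Hales–Jewett theorem," *J. London Math. Soc.* 61, 2000.

[17] I. M. Wanless and D. R. Wood, "A general framework for hypergraph coloring," *SIAM J. Discrete Math.* 36, 2022.
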